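# Tsybakov Noise for Probabilistic Grammars: Sentence Length and the Limits of Fast Learning

Claude

*Autonomous unpublished manuscript*

*Guarantees for learning a probabilistic grammar from raw text commonly assume that long sentences are rare. We determine how rare they must be to imply the Tsybakov noise condition, and with it an excess log-loss polynomially smaller than $n^{-1/2}$. Suppose that sentences of length at least $\ell$ have probability $O(e^{-\omega(\ell)})$, with $\omega(\ell)/\ell$ nondecreasing, and that rule probabilities are kept a fixed margin away from zero. We show that the noise condition holds for all grammars and all such distributions if and only if $\sum_\ell \ell^{-2}\log\omega(\ell)=\infty$. The decay must therefore be nearly doubly exponential. Below this threshold, and in particular under exponential decay, the optima of a single grammar with four parameters can form a copy of any nonempty compact subset of the line. No estimator of its parameters improves on $n^{-1/2}$ by a prescribed vanishing factor, even when the optimum is unique and constants may depend on the distribution.*

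## 1. Introduction

A grammar used in language processing is at best an approximation to the source of its training data. An analysis of maximum likelihood estimation should therefore rest on observable properties of the source, such as the frequency of long sentences.

Cohen and Smith (2012) developed an analysis of this kind, following Abe and Warmuth (1992) and Dasgupta (1997). Guided by treebanks, they assumed that probability decays exponentially with length. They obtained rates of order $n^{-1/2}$, up to logarithmic factors, from $n$ examples. They also considered the standard route to faster rates, the Tsybakov noise condition (Tsybakov 2004; Koltchinskii 2006), and argued that their assumptions do not supply it.

This suggests a question that appears not to have been raised: *Which assumptions on sentence length would supply it?* With parsed data the question turns out to be easy. With raw sentences there is a sharp threshold, far beyond exponential decay. A tail of $\exp(-e^{\ell/\log\ell})$ is sufficient, and a tail of $\exp(-e^{\ell/\log^2\ell})$ is not. The same threshold decides whether the set of optimal parameters must have finitely many components, and whether any estimator always attains a rate $n^{-\beta}$ with $\beta>1/2$.

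Slow worst-case rates are familiar for non-convex models, where two distant hypotheses can be nearly tied (see van Erven et al. 2015). In such examples the hard distribution changes with $n$. We hold the distribution fixed, as in the lower bounds of Antos and Lugosi (1998). In that setting, Hanneke and Xu (2025) showed that $o(n^{-1/2})$ is the exact rate of empirical risk minimization for infinite classes of binary classifiers with finite VC dimension. Their construction places label noise on a sequence of inputs where classifiers disagree. The log-loss of a grammar is more rigid, because each sentence contributes an analytic function of a few shared parameters. Singular learning theory (Watanabe 2009) works under conditions that make the expected loss analytic too. We show that exponential decay does not imply this.

The positive half of our result combines a moment estimate with a theorem of Rolin, Speissegger, and Wilkie (2003) on quasianalytic functions; see also Bierstone and Milman (2004). The threshold has the form of the log-log condition of Levinson (1940), whose relation to quasianalyticity is described by Dyn'kin (1993). That rare large structures can make an average non-analytic is known in physics from Griffiths (1969). Our main contribution is the converse half. It shows that the likelihoods of one small grammar, combined with nonnegative weights, produce prescribed risk functions exactly, all the way up to the threshold.

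Section 2 sets up the learning problem. Section 3 proves that fast decay implies the noise condition, and Section 4 constructs the grammar for the converse. Section 5 derives the rates and collects the results in Theorem 5. Section 6 discusses their scope. The longer analytic proofs are in Appendix A.

## 2. Empirical Risk Minimization and the Noise Condition

We use the setting of Cohen and Smith (2012). A grammar $G$ has at most two rules for each nonterminal. Its parameter vector $\theta\in[0,1]^K$ lists the probability of the first rule for each of the $K$ nonterminals that have two. The number of rule applications in a derivation $z$ is $|z|$. Throughout, we assume that there is an $\alpha$ with $|x|\le|z|\le\alpha|x|$ whenever $z$ yields the sentence $x$.

Let $h_\theta(x)$ be the total probability of the derivations of $x$, and let $f_\theta(x)=-\log h_\theta(x)$. Sentences are drawn independently from a distribution $p$ on the language of $G$, which need not be of the form $h_\theta$. The **risk** is $R(\theta)=\mathbb E_p[f_\theta]$, and $R_n(\theta)$ is the corresponding average over $n$ sentences.

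For a **margin** $\gamma\in[0,1/2)$, put $\Theta(\gamma)=[\gamma,1-\gamma]^K$. Let $M_\gamma$ be the set of minimizers of $R$ on $\Theta(\gamma)$, and define

$$\mathcal E_\gamma(\theta)=R(\theta)-\min_{\Theta(\gamma)}R,\qquad \operatorname{dist}(\theta,\theta')=\mathbb E_p\big[(f_\theta-f_{\theta'})^2\big]^{1/2}.$$

Empirical risk minimization (ERM) returns a minimizer of $R_n$ on $\Theta(\gamma)$. The proper approximations of Cohen and Smith take $\gamma=n^{-s}$ for a fixed $s>1$.

We say that the **noise condition** holds on $\Theta(\gamma)$ if there are finite $C$ and $\kappa\ge1$ such that

$$\inf_{\theta'\in M_\gamma}\operatorname{dist}(\theta,\theta')\le C\,\mathcal E_\gamma(\theta)^{1/\kappa}\quad\text{for all }\theta\in\Theta(\gamma)\text{ with }\mathcal E_\gamma(\theta)\le1. \tag{1}$$

When the minimizer is unique, this is the usual bound on the diameter of the set of nearly optimal hypotheses. We measure distance to the whole set $M_\gamma$ so that a tie between two optima does not count as a failure.

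## 3. Distributional Assumptions about Sentence Length

An **envelope** is a positive function $\omega$ on the positive integers such that $\omega(\ell)/\ell$ is nondecreasing. Let $\mathcal P_\omega(G)$ consist of the distributions on the language of $G$ with $p(|x|\ge\ell)=O(e^{-\omega(\ell)})$. The assumptions of Cohen and Smith imply such a bound with a linear envelope. Our criterion is

$$\sum_{\ell\ge1}\frac{\log\omega(\ell)}{\ell^2}=\infty. \tag{2}$$

### 3.1 Length and Smoothness

Sentence length enters through the derivatives of the loss.

**Lemma 1**
Let $\gamma>0$ and $\theta\in\Theta(\gamma)$. For every sentence $x$ and every multi-index $a$ of order $k\ge1$,

$$0\le f_\theta(x)\le\alpha|x|\log(1/\gamma),\qquad |\partial^a f_\theta(x)|\le k!\,(4\alpha|x|/\gamma)^k.$$

**Proof**
The first bound holds because each derivation of $x$ has probability at least $\gamma^{\alpha|x|}$.

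Let $w\in\mathbb C^K$ have all coordinates of modulus at most $\gamma/(4\alpha|x|)$. Replacing $\theta$ by $\theta+w$ multiplies each rule probability by a number within $1/(4\alpha|x|)$ of 1. It therefore multiplies the probability of each derivation of $x$ by a number within $e^{1/4}-1<1/2$ of 1. The ratio $h_{\theta+w}(x)/h_\theta(x)$ is a convex combination of these multipliers. Its logarithm is thus holomorphic in $w$ and has modulus less than 1. Cauchy's estimate gives the second bound. ■

### 3.2 A Sufficient Rate of Decay

We use the following published result.

**Fact 1** (Rolin, Speissegger, and Wilkie 2003; van den Dries and Miller 1996)
Let $1=\mu_0\le\mu_1\le\cdots$ be log-convex and satisfy the Denjoy–Carleman condition $\sum_{k\ge1}1/(k\mu_k^{1/k})=\infty$. Let $F$ be smooth near a compact box, and suppose that for some $A$ all its derivatives of every order $k$ are bounded there by $A^{k+1}k!\,\mu_k$. Then the restriction of $F$ to the box is definable in a polynomially bounded o-minimal structure. Consequently, its set of minimizers has finitely many connected components, and the distance to this set is at most $C(F-\min F)^{1/\kappa}$ on the box, for some finite $C$ and $\kappa$.

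Write $\Delta(\theta)$ for the Euclidean distance from $\theta$ to $M_\gamma$.

**Theorem 1**
Suppose that (2) holds. Let $G$ be a grammar, $p\in\mathcal P_\omega(G)$, and $\gamma>0$. Then $M_\gamma$ has finitely many connected components, and for some $C$ and $\kappa\ge2$,

$$\Delta(\theta)\le C\,\mathcal E_\gamma(\theta)^{1/\kappa}\qquad\text{for all }\theta\in\Theta(\gamma). \tag{3}$$

In particular, the noise condition holds on $\Theta(\gamma)$.

**Proof**
Let $\mu_k=\mathbb E_p|x|^k$. This sequence is log-convex, and it is nondecreasing because $|x|\ge1$. Lemma 1, with margin $\gamma/2$, gives the derivative bounds that Fact 1 requires of $R$. We check the Denjoy–Carleman condition.

Let $\ell_k$ be the least $\ell$ with $\omega(\ell)\ge k$. Then $\ell_k=O(k)$, and $\omega(\ell)\ge k\ell/\ell_k$ for $\ell\ge\ell_k$. Using $y\le e^{y/2}$ with $y=\ell/\ell_k$, we get

$$\mu_k\le\ell_k^k+C\sum_{\ell>\ell_k}\ell^ke^{-k\ell/\ell_k}\le\ell_k^k\Big(1+C\sum_{\ell\ge1}e^{-k\ell/(2\ell_k)}\Big)\le C'\ell_k^k .$$

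Moreover, $1/\ell_k=\sum_{\ell\ge\ell_k}1/(\ell(\ell+1))$, so

$$\sum_k\frac1{k\ell_k}=\sum_\ell\frac1{\ell(\ell+1)}\sum_{k\le\omega(\ell)}\frac1k\ge\sum_\ell\frac{\log\omega(\ell)}{\ell(\ell+1)}=\infty .$$

Fact 1 now applies, and $\kappa$ may be increased because $\mathcal E_\gamma$ is bounded. Finally, Lemma 1 gives $\operatorname{dist}(\theta,\theta')=O(\|\theta-\theta'\|_2)$ on $\Theta(\gamma)$, so (3) implies (1). ■

## 4. A Grammar with Prescribed Risk

In this section and in Appendix A, we assume that (2) **fails**. We may also assume $\omega(\ell)\ge\ell^2$, because adding $\ell^2$ to $\omega$ keeps the series convergent and only shrinks $\mathcal P_\omega(G)$.

### 4.1 The Grammar

Let $G_0$ be the following grammar over $\{\mathtt a,\mathtt0,\mathtt1\}$:

$$\begin{aligned}
S&\to X\ \mathtt{aa1}\ X & X&\to PX\mid P & P&\to VVYVZ\\
V&\to \mathtt aV\mid\mathtt a & Y&\to\mathtt0\mid\mathtt1 & Z&\to\mathtt1\mid\mathtt0
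\end{aligned}$$

Its language is regular, and its derivations satisfy $|x|\le|z|\le2|x|$. The parameters are $\theta_X,\theta_V,\theta_Y,\theta_Z$. Let $u_Y$ and $u_Z$ be the log-odds of $\theta_Y$ and $\theta_Z$, and put $u=u_Y+u_Z$.

Call a string $\mathtt a^k\sigma$ with $k\ge1$ and $\sigma\in\{\mathtt0,\mathtt1\}$ a *token*. A sentence is a sequence of tokens $y_1\cdots y_{2b+1}$. Each derivation has a *pivot*, the token $\mathtt{aa1}$ produced by $S$, at a position $2i+1$ with $1\le i<b$. Once the pivot is fixed, the only remaining choices divide runs of $\mathtt a$ between adjacent $V$s. All derivations with the same pivot therefore have the same rule counts.

For an integer $t\ge1$, let $\mathcal C(t)=\{k2^{-t}:k\in\mathbb Z,\ 0<k<4^t\}$.

**Lemma 2**
For every integer $k\ge1$ and every $c\in\mathcal C(t)$, there is a sentence $x=x(k,c)$ of length $O(k+t)$ such that, for all $\theta\in(0,1)^4$,

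$$h_\theta(x)=n_x\,h_\theta(z_x)\,(1+ce^{ku}).$$

Here $h_\theta(z_x)$ is the probability of one fixed derivation $z_x$ of $x$, and $n_x\le2^{|x|}$ is a positive integer independent of $\theta$.

**Proof**
A token $y=\mathtt a^j\sigma$ with $j\ge2$ can be derived from $VVY$ or from $VZ$. The ratio of the two probabilities is

$$r(y)=(j-1)\,\frac{1-\theta_V}{\theta_V}\cdot\frac{\Pr(Y\to\sigma)}{\Pr(Z\to\sigma)} .$$

Consider a sentence made of such tokens. To the left of the pivot, $VVY$ produces the tokens in odd positions. To the right, it produces those in even positions. The rules for $X$ contribute $\theta_X^{b-2}(1-\theta_X)^2$ wherever the pivot is. As a function of $i$, the total probability of the derivations with pivot $2i+1$ is therefore proportional to

$$\prod_{l\le i}r(y_{2l-1})/r(y_{2l}).$$

The pairs of tokens

$$\mathsf J=\mathtt{aa1\,aa1},\quad \mathsf D=\mathtt{aaa0\,aa0},\quad \mathsf H=\mathtt{aa0\,aaa0},\quad \mathsf T=\mathtt{aa0\,aa1}$$

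contribute factors $1$, $2$, $1/2$, and $e^u$ to this product. Only $\mathsf J$ begins with a possible pivot. Write $c=\sum_{l=1}^{2t}c_l2^{t-l}$ with $c_l\in\{0,1\}$, and set

$$x=\mathsf H\,\mathsf J\,\mathsf T^k\,\mathsf D^t\ \mathsf H\mathsf J^{c_1}\ \mathsf H\mathsf J^{c_2}\cdots\mathsf H\mathsf J^{c_{2t}}\ \mathtt{aa0}.$$

Relative to the first pivot, the pivot for a digit $c_l=1$ has weight $2^{t-l}e^{ku}$. Let $n_x$ count the derivations with the first pivot, and let $z_x$ be one of them. ■

### 4.2 Exact Mixtures

Let $\varphi(v)=e^v/(1+e^v)^2$ be the logistic density, and put $\varphi_m(v)=m\varphi(mv)$. The second derivative of $\log(1+ce^{mv})$ is $m^2\varphi(mv+\log c)$. In view of Lemma 2, we need to write a given function as a nonnegative mixture of these terms, with very little weight on large $m$. We first define a space of functions for which this is possible.

Because (2) fails and $\omega$ is increasing, $\sum_j2^{-j}\log\omega(2^{j+i})$ converges for every fixed $i$. It still converges when $i$ is replaced by a nondecreasing integer sequence $i(j)$ that tends to infinity slowly enough. Set $\Omega_0=0$ and $\Omega_j=4^j+\omega(2^{j+i(j)})$ for $j\ge1$. Then

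$$\sum_{j\ge1}2^{-j}\log\Omega_j<\infty. \tag{4}$$

Partition $\mathbb R$ into the bands $\Xi_j=\{\xi:2^j\Omega_j\le|\xi|<2^{j+1}\Omega_{j+1}\}$, and let $\eta(\xi)=5\cdot2^{-j}$ on $\Xi_j$. Let $\mathcal A$ be the Banach space of real functions $F(v)=\int\hat F(\xi)e^{\mathrm i\xi v}d\xi$ with finite norm

$$\|F\|=\int|\hat F(\xi)|\,e^{\eta(\xi)|\xi|}\,d\xi .$$

Note that $\sup|F|\le\|F\|$. Let $I=[-1,1]$.

**Utility Lemma 1**
(i) For every compact interval $J$ and $\delta>0$, there is a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $J$, vanishes at distance more than $\delta$ from $J$, and has $\chi,\chi''\in\mathcal A$. We call $\chi$ a **plateau function** with plateau $J$.

(ii) There are a constant $C_1$ and a plateau function $\chi_I$, with plateau $I$ and support in $[-2,2]$, with the following property. Let $m\ge1$ be an integer. If $r$ is holomorphic and bounded by 1 on the complex $1/m$-neighborhood of $[-2,2]$, and real at real points, then $\|\chi_Ir\|\le\exp(C_12^m)$.

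**Proposition 1**
Let $c_0=4\sum_{j\ge0}e^{-\Omega_j}$. There is a positive integer $B$ such that every $F\in\mathcal A$ with $\|F\|\le1$ has a representation

$$c_0+F(v)=\sum_{j\ge0}\ \sum_{c\in\mathcal C(B2^j)}\lambda_{j,c}\,\varphi(2^jv+\log c)\qquad(v\in I)$$

with $\lambda_{j,c}\ge0$ and $\sum_c\lambda_{j,c}\le24\cdot2^{B2^j}e^{-\Omega_j}$.

Both statements are proved in Appendix A.

### 4.3 Constructing the Distribution

For a positive integer $d$ and $v\in\mathbb R$, let $\theta(v)$ be the parameter vector with $\theta_X=\theta_V=1/2$ and $u_Y=u_Z=v/(2d)$. For $\theta\in(0,1)^4$, let $\bar v(\theta)$ be the point of $I$ nearest to $d\cdot u$. On the boundary of the cube, set $\bar v=0$.

We say that $p$ **realizes** a function $\Psi:I\to\mathbb R$ if, for some constant $C_p$,

$$2d^2R(\theta)\ge C_p+\Psi(\bar v(\theta))\qquad\text{for all }\theta\in[0,1]^4,$$

with equality exactly on the arc $\theta(I)$. Thus $\Psi$ gives the risk along the arc, and all global minimizers of the risk lie on the arc.

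**Theorem 2**
Suppose that (2) fails, and let $0<\gamma_0<1/2$. There are an integer $d$ with $\theta(I)\subset\Theta(\gamma_0)$, constants $\rho,C>0$, and a smooth $\Phi\ge0$ on $I$, zero on $[-1/2,1/2]$ and positive at $\pm1$, with the following property. For every smooth $g$ supported in $I$ with $\|g''\|\le\rho$, the function $\Psi=\Phi+g$ is realized by a distribution $p$ with $\mathbb E_p[e^{\omega(|x|)}]\le C$. In particular, $p\in\mathcal P_\omega(G_0)$.

**Proof**
*Step 1: A mixture with little mass outside $I$.* Put

$$A=24\sum_j2^{B2^j}e^{-\Omega_j},\qquad\rho=\frac1{24A},\qquad\delta=3\rho c_0 .$$

The sum is finite because $\Omega_j\ge4^j$ for $j\ge1$. Since $A\ge6c_0$ and $c_0\ge4$, we have $12\rho\le\delta\le1/48$.

Take a plateau function $\chi_0$ with plateau $[-1/2,1/2]$ and support in $[-3/4,3/4]$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''=(1-\delta)(1-\chi_0)$. Then $\Psi'(1)>1/8$ and $\Psi'(-1)<-1/8$.

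By dominated convergence, $\varphi_m*\chi_0\to\chi_0$ in $\mathcal A$, and translation is continuous in $\mathcal A$. Also, $\varphi_m\in\mathcal A$, because its Fourier transform decays exponentially and $\eta(\xi)\to0$. Approximating the convolution by a finite sum gives a finite nonnegative combination $N_0$ of terms $\varphi(mv+\log c)$, with $m$ an integer and each $c$ a dyadic rational, such that

$$\|N_0-(1-\delta)\chi_0\|\le\rho,\qquad\textstyle\int N_0=(1-\delta)\int\chi_0 .$$

These choices do not depend on $d$ or $g$.

Let $r(v)=\operatorname{sech}^2(v/4d)-1$. For large $d$, Utility Lemma 1(ii) with $m=1$ gives $\|\chi_Ir\|\le\rho$. Apply Proposition 1 to

$$F=\big((1-\delta)\chi_0-N_0+\chi_Ir-g''\big)/(3\rho).$$

Multiply the resulting mixture by $3\rho$ and add $N_0$. This gives a nonnegative mixture $N$, defined on all of $\mathbb R$, with

$$N=(1-\delta)\chi_0+\delta+r-g''=\operatorname{sech}^2(v/4d)-\Psi''\qquad\text{on }I. \tag{5}$$

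Its integral over $\mathbb R$ is at most $(1-\delta)\int\chi_0+3\rho A$, and $3\rho A=1/8$. On $I$ we have $N\ge(1-\delta)\chi_0$, because $|r|+|g''|\le2\rho\le\delta$. Hence

$$\textstyle\int_{\mathbb R}N<2,\qquad\int_{\mathbb R\setminus I}N\le1/8. \tag{6}$$

*Step 2: Weights on sentences.* For each term $\lambda\varphi(mv+\log c)$ of $N$, give weight $\lambda/m^2$ to the sentence $x(dm,c)$. Summing over these terms, define

$$U(v)=\sum\frac{\lambda}{m^2}\log(1+ce^{mv}).$$

The bounds in Proposition 1 justify termwise differentiation, so $U''=N$ and $0\le U'<2$. Sentences from level $j$ of that proposition have length $O(d2^j)$. The total weight so far is therefore $O(1)$, and the weighted rule counts of the derivations $z_x$ are $O(d)$, uniformly in $g$.

We next add weight on sixteen *balancing* sentences,

$$(\mathtt{aaa}\,\sigma\,\mathtt a^k\sigma')^b\ \mathtt{aa1}\ (\mathtt{aaa}\,\sigma\,\mathtt a^k\sigma')^b,\qquad b\in\{1,3\},\quad k\in\{1,5\},\quad\sigma,\sigma'\in\{\mathtt0,\mathtt1\}.$$

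Each has a single possible pivot, so its probability is a constant multiple of the probability of any one of its derivations $z_x$. That derivation uses $P$ exactly $2b$ times and $V\to\mathtt aV$ exactly $2bk$ times.

Let $\tau=-d\,(U'(0)+\Psi'(0))$, which is $O(d)$. We want the following weighted totals over all the $z_x$:

| Total weight | Uses of $P$ | $V\to\mathtt aV$ | $Y\to\mathtt0$ | $Z\to\mathtt1$ |
|---|---|---|---|---|
| $2d^2$ | $8d^2$ | $24d^2$ | $4d^2+\tau$ | $4d^2+\tau$ |

To obtain them, spread the missing weight over the balancing sentences by choosing $b,k,\sigma,\sigma'$ independently. The required mean of $2b$ is $4+O(1/d)$, and that of $k$ is $3+O(1/d)$. The required probabilities of $\sigma=\mathtt0$ and of $\sigma'=\mathtt1$ are $1/2+O(1/d)$. For large $d$, these requirements can be met with all sixteen weights positive.

Fix such a $d$, independent of $g$ and large enough that $\theta(I)\subset\Theta(\gamma_0)$. Divide all weights by $2d^2$ to obtain $p$.

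*Step 3: The risk.* Every derivation uses $X\to P$ twice. For each $P$, it contains one $X$, one $Y$, one $Z$, and three uses of $V\to\mathtt a$. The table therefore determines all the weighted rule counts. By Lemma 2, for $\theta\in(0,1)^4$ and up to a finite additive constant,

$$\begin{aligned}2d^2R(\theta)={}&-4d^2\log\big(\theta_X(1-\theta_X)\big)-24d^2\log\big(\theta_V(1-\theta_V)\big)\\&+8d^2\Big(\log\cosh\frac{u_Y}2+\log\cosh\frac{u_Z}2\Big)-\tau u-U(d\cdot u).\end{aligned}$$

On the boundary of the cube, some balancing sentence has probability zero, so $R=\infty$.

Fix $v=d\cdot u$. By strict convexity, the displayed expression has its unique minimum at $\theta(v)$. Up to a constant, its value there is

$$\Pi(v)=16d^2\log\cosh(v/4d)-\tau v/d-U(v).$$

Equation (5) gives $\Pi''=\Psi''$ on $I$, and the choice of $\tau$ gives $\Pi'(0)=\Psi'(0)$. So $\Pi-\Psi$ is constant on $I$. By (6), $\Pi'(v)\ge\Psi'(1)-1/8>0$ for $v\ge1$, and likewise $\Pi'(v)<0$ for $v\le-1$. Hence $p$ realizes $\Psi$.

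*Step 4: The tail.* For all large $j$, the sentences of level $j$ have length at most $2^{j+i(j)}$. They contribute $O(2^{B2^j}e^{-4^j})$ to $\mathbb E_p[e^{\omega(|x|)}]$, which is summable in $j$. The remaining sentences belong to a finite set that does not depend on $g$. This gives the uniform bound $C$, and Markov's inequality gives $p\in\mathcal P_\omega(G_0)$. ■

These distributions satisfy the assumptions in Section 3.1 of Cohen and Smith (2012). To see this, assign the mass of each sentence to one of its derivations. Then $p(z)\le Ce^{-|z|^2/4}\le L8^{-|z|}$ for some $L$. The number $\Lambda(k)$ of derivations of length $k$ is nondecreasing and at most $2^k$, so $\Lambda^2(k)8^{-k}\le2^{-k}$.

**Corollary 1**
Suppose that (2) fails, and let $\gamma_0$ and $d$ be as in Theorem 2. For every nonempty compact $\Gamma\subset[-1/2,1/2]$, there is a $p\in\mathcal P_\omega(G_0)$ with $M_\gamma=\theta(\Gamma)$ for all $\gamma\in[0,\gamma_0]$. Distinct minimizers define distinct distributions over sentences. For $\Gamma=\{0\}$, this $p$ violates the noise condition on every such $\Theta(\gamma)$.

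**Proof**
Choose plateau functions $\chi_1,\chi_2,\ldots$ with supports in $(-1,1)\setminus\Gamma$ and with plateaus that cover this set. Let $g=\sum_kb_k\chi_k$, with $b_k>0$ so small that $\sum_kb_k\|\chi_k''\|\le\rho$ and the series converges uniformly with all derivatives. Then $\Phi+g$ is nonnegative and vanishes exactly on $\Gamma$. Apply Theorem 2.

Consider the two balancing sentences with $b=k=1$ and $\sigma\ne\sigma'$. Under $\theta(v)$, their probabilities have ratio $e^{2v/d}$. So different $v$ give different distributions, and $\operatorname{dist}(\theta(v),\theta(0))\ge c|v|$ for some $c>0$.

When $\Gamma=\{0\}$, every derivative of $g$ vanishes at 0. Thus $\mathcal E_\gamma(\theta(v))=O(|v|^k)$ for every $k$, which contradicts (1) for every $\kappa$. ■

## 5. Rates of Convergence

We now translate these properties of the risk into statements about learning. Constants in this section may depend on $p$.

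### 5.1 Upper Bounds

**Theorem 3**
Let $\omega$ be any envelope, $G$ a grammar, $p\in\mathcal P_\omega(G)$, and $\gamma>0$. ERM on $\Theta(\gamma)$ satisfies $\mathbb E[\mathcal E_\gamma(\hat\theta_n)]=o(n^{-1/2})$. If (2) holds, then $\mathbb E[\mathcal E_\gamma(\hat\theta_n)]=O(n^{-\beta})$ for some $\beta>1/2$.

If $M_0\subset(0,1)^K$, both conclusions also hold for the excess risk $\mathcal E_0$ of ERM on $\Theta(n^{-s})$.

**Proof**
Let $D_n=\sup_{\Theta(\gamma)}\|\nabla(R-R_n)\|_2$. The Sobolev inequality on a cube bounds $D_n^2$ by a constant times

$$\sum_{1\le|a|\le K+1}\int_{\Theta(\gamma)}|\partial^a(R-R_n)|^2 .$$

By Lemma 1, each integrand has expectation $O(1/n)$, uniformly in $\theta$. So $\mathbb E[D_n^2]=O(1/n)$.

Let $\theta'\in M_\gamma$ be nearest to $\hat\theta_n$. Since $R_n(\hat\theta_n)\le R_n(\theta')$,

$$\mathcal E_\gamma(\hat\theta_n)\le(R-R_n)(\hat\theta_n)-(R-R_n)(\theta')\le D_n\,\Delta(\hat\theta_n). \tag{7}$$

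The excess risk therefore tends to zero in probability. By compactness, so does the bounded variable $\Delta(\hat\theta_n)$. The Cauchy–Schwarz inequality applied to (7) gives the rate $o(n^{-1/2})$.

If (2) holds, then (3) and (7) give $\mathcal E_\gamma(\hat\theta_n)\le(CD_n)^{\kappa/(\kappa-1)}$. The exponent is at most 2, so Jensen's inequality gives the rate $O(n^{-\kappa/(2\kappa-2)})$.

For the last claim we use the covering argument of Wald (1949). The risk is lower semicontinuous, so $M_0$ is compact. Choose $\gamma>0$ so that $M_0$ lies in the interior of $\Theta(\gamma)$, and fix $\theta^*\in M_0$. By monotone convergence, each point of the cube outside that interior has a neighborhood $O$ and a level $T<\infty$ with

$$\mathbb E_p\big[\min\{T,\inf_{\theta\in O}f_\theta\}\big]>R(\theta^*).$$

Take a finite subcover. By Chebyshev's inequality, with probability $1-O(1/n)$ we have $R_n>R_n(\theta^*)$ everywhere outside $\Theta(\gamma)$. On this event, and for large $n$, a minimizer of $R_n$ on $\Theta(n^{-s})$ is also a minimizer on $\Theta(\gamma)$. Otherwise its excess risk is $O(\log n)$ by Lemma 1. This adds only $O(n^{-1}\log n)$ to the expectation. ■

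### 5.2 Lower Bound

A **learner** is any rule, possibly randomized, that maps samples to parameter vectors. When (2) fails, no learner improves on the first bound in Theorem 3.

**Theorem 4**
Suppose that (2) fails, and let $0<\gamma_0<1/2$. For every learner and every positive sequence $\epsilon_n\to0$, there is a $p\in\mathcal P_\omega(G_0)$ whose risk has a unique minimizer, lying in $\Theta(\gamma_0)$, such that

$$\mathbb E[\mathcal E_0(\hat\theta_n)]\ge\epsilon_n/\sqrt n\qquad\text{for infinitely many }n.$$

**Proof**
Take $d,\rho,\Phi$ from Theorem 2. The risk is linear in $p$, and the uniform tail bound in that theorem keeps the constants $C_p$ bounded. A countable convex combination of the distributions it provides thus obeys the same tail bound, and realizes the same combination of their functions.

We construct distributions $p_j$ realizing functions $\Psi_j$, and nested intervals $I_j$ of positive length on which $\Psi_j$ equals its minimum. Start with $\Psi_0=\Phi$, $I_0=[-1/2,1/2]$, and $n_0=1$.

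At step $j\ge1$, choose plateau functions $\chi^+$ and $\chi^-$ with disjoint supports in $I_{j-1}$ and with plateaus of positive length at most $|I_{j-1}|/2$. Put $g_j=\chi^+-\chi^-$ and $\rho_j=\rho/\|g_j''\|$. Let $q^\pm$ realize $\Phi\mp\rho_jg_j$. Set $b_j=2^{-j}/(8n_{j-1})$. Then choose $n_j>n_{j-1}$ with $\epsilon_{n_j}\le b_j\rho_j/(128d^2)$, and set $\tau_j=1/(8\sqrt{n_j})$. Define

$$p^\pm=(1-b_j)p_{j-1}+b_j\big((\tfrac12+\tau_j)q^\pm+(\tfrac12-\tau_j)q^\mp\big).$$

These distributions realize functions $\Psi^\pm$ with

$$\Psi^\pm-\min\Psi^\pm=(1-b_j)(\Psi_{j-1}-\min\Psi_{j-1})+b_j\Phi+2\tau_jb_j\rho_j(1\mp g_j). \tag{8}$$

Indeed, the two sides differ by a constant, and the three terms on the right are nonnegative and vanish on the plateau of $\chi^\pm$.

A draw from $p^+$ and a draw from $p^-$ can be generated by one procedure from a coin of bias $1/2+\tau_j$ or $1/2-\tau_j$, respectively. The KL divergence between these coins is at most $16\tau_j^2$. By Pinsker's inequality, samples of size $n_j$ from $p^+$ and $p^-$ are within total variation distance $1/2$. Hence there is a sign $\sigma_j$ such that the event

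$$\sigma_j\,g_j\big(\bar v(\hat\theta_{n_j})\big)\le0 \tag{9}$$

has probability at least $1/4$ under $p^{\sigma_j}$. Set $p_j=p^{\sigma_j}$, and let $I_j$ be the plateau of $\chi^{\sigma_j}$.

The $p_j$ converge to a countable convex combination $p$, which realizes the uniform limit $\Psi$ of the $\Psi_j$. The total variation distance from $p$ to $p_j$ is at most $\sum_{i>j}b_i\le1/(8n_j)$. So (9) has probability at least $1/8$ under $p$. Iterating (8) and using $\prod_i(1-b_i)\ge1/2$, we obtain

$$\Psi-\min\Psi\ge\tau_jb_j\rho_j(1-\sigma_jg_j)\qquad\text{for every }j. \tag{10}$$

Therefore

$$\mathbb E[\mathcal E_0(\hat\theta_{n_j})]\ge\frac18\cdot\frac{\tau_jb_j\rho_j}{2d^2}=\frac{b_j\rho_j}{128d^2\sqrt{n_j}}\ge\frac{\epsilon_{n_j}}{\sqrt{n_j}} .$$

By (10), each minimizer of $\Psi$ lies in the support of every $g_j$, and hence in every $I_j$. These intervals shrink to a point, so the minimizer is unique. ■

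### 5.3 The Threshold

**Theorem 5**
Fix an envelope $\omega$ and a margin $\gamma\in(0,1/2)$. The following are equivalent.

(a) $\sum_\ell\ell^{-2}\log\omega(\ell)=\infty$.

(b) For every $G$ and $p\in\mathcal P_\omega(G)$, the noise condition holds on $\Theta(\gamma)$.

(c) For every $G$ and $p\in\mathcal P_\omega(G)$, the set $M_\gamma$ has finitely many connected components.

(d) For every $G$ and $p\in\mathcal P_\omega(G)$, ERM on $\Theta(\gamma)$ has expected excess risk $O(n^{-\beta})$ for some $\beta>1/2$.

(e) For every $G$, some learner has, for each $p\in\mathcal P_\omega(G)$, expected excess risk at most $O(n^{-\beta})$ for some $\beta=\beta(p)>1/2$.

If (a) fails, the single grammar $G_0$ violates (b)–(e).

**Proof**
Theorems 1 and 3 show that (a) implies (b), (c), and (d). Clearly (d) implies (e).

Suppose that (a) fails, and take $\gamma_0=\gamma$. Corollary 1 refutes (b) with $\Gamma=\{0\}$, and refutes (c) with $\Gamma$ a Cantor set. Theorem 4 with $\epsilon_n=1/\log(n+1)$ refutes (e), and hence (d). ■

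## 6. Discussion

In terms of sample complexity, condition (2) ensures that $O(\epsilon^{-c})$ sentences suffice for expected excess risk $\epsilon$, with some $c<2$ depending on the source. Under the assumptions of Cohen and Smith, Theorem 4 shows that the exponent 2 in their unsupervised bound cannot be lowered, even for a fixed source. Two qualifications apply. The lower bound concerns learners that return parameters of the grammar, and the sources we construct are not themselves generated by $G_0$. Both features belong to the framework under study.

### 6.1 Comparison to the Supervised Case

When derivations are observed, the risk is a sum of terms $-c_{k,1}\log\theta_k-c_{k,2}\log(1-\theta_k)$, whose coefficients are expected rule counts. Each term is either strongly convex or zero. In the second case, $\theta_k$ almost surely has no effect on the loss. For $\gamma>0$, the supervised analogue of (1) therefore holds with $\kappa=2$ as soon as $\mathbb E_p|z|^2<\infty$. The same argument applies to raw sentences when the grammar is unambiguous. Ambiguity thus raises the requirement on length from a finite second moment to nearly doubly exponential decay.

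Theorem 5 of Cohen and Smith (2012) states a failure of the noise condition in the supervised case. Their definition ranges over the untruncated family and over excess risks of every size. The preceding paragraph shows that, for $\kappa>2$, no such failure occurs near an interior optimum. Corollary 1 shows that with raw sentences it does occur there, for every exponent.

### 6.2 Open Problems

Our negative results cover zero and vanishing margins. Our positive results require a fixed margin or interior optima. With no margin and optima on the boundary of the cube, (2) remains necessary for the noise condition, but we have not determined the threshold. Theorem 1 also gives no explicit bound on $\kappa$. Finally, we do not know whether the behavior in Corollary 1 can occur when the source is generated by a second, larger probabilistic grammar.

### 6.3 Conclusion

With a fixed margin, an envelope on sentence length guarantees the noise condition for unsupervised grammar estimation exactly when it satisfies (2). Exponential decay falls far short of this. Fast rates under realistic length distributions therefore require some further assumption about the grammar or the source.

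## Appendix A. Proofs

The plateau functions come from the classical infinite convolution (Hörmander 1983, Section 1.3). Positive quadrature by duality follows the approach of Mhaskar, Narcowich, and Ward (2001). The idea of discretizing a mixture by matching moments is used by Ghosal and van der Vaart (2001).

**Proof of Utility Lemma 1**
At most $j+2+\log_2\Omega_{j+1}$ of the numbers $2^i$, $i\ge0$, lie in $\Xi_j$. So (4) gives $\sum_i\eta(2^i)<\infty$. The terms of this series are nonincreasing, and hence are $o(1/i)$. Put

$$k_i=\lceil2^{i+1}\eta(2^i)\rceil+2i .$$

Then $\sum_ik_i2^{-i}<\infty$ and $k_i2^{-i}=o(1/i)$. Also,

$$3^{-k_i}e^{\eta(\xi)|\xi|}\le9^{-i}\qquad\text{for }2^i\le|\xi|<2^{i+1}. \tag{A.1}$$

(i) Choose $i_0\ge1$ with $\sum_{i\ge i_0}6k_i2^{-i}<\delta/2$. Let $W$ be a sum of independent random variables, of which $k_i$ are uniform on $[-6\cdot2^{-i},6\cdot2^{-i}]$ for each $i\ge i_0$. Let $\chi(v)$ be the probability that $v+W$ is within $\delta/2$ of $J$. This function has the required plateau and support.

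The derivative of a uniform density in the $i$th group is a signed measure of total variation $2^i/6$. Differentiating $k$ distinct factors of the convolution gives

$$|\chi^{(k)}|\le(2^i/6)^k\qquad(i\ge i_0,\ k\le k_i).$$

Since $k_i\to\infty$, the function $\chi$ is smooth. Integrating by parts $k_i$ times gives $|\hat\chi(\xi)|=O(3^{-k_i})$ for $|\xi|\ge2^i$. By (A.1), the range $2^i\le|\xi|<2^{i+1}$ contributes $O((8/9)^i)$ to $\|\chi\|+\|\chi''\|$. Both norms are therefore finite.

(ii) Let $\chi_I$ be the function just constructed for $J=I$ and $\delta=1$. Cauchy's estimate gives $|r^{(k)}|\le k!\,m^k$ on $[-2,2]$. Choose $i_1\ge i_0$ so that $k_i2^{-i}\le1/(6i)$ for $i\ge i_1$, and let $i_*=\max\{m,i_1\}$. For $i\ge i_*$, the Leibniz rule gives

$$|(\chi_Ir)^{(k_i)}|\le(2^i/6+k_im)^{k_i}\le(2^i/3)^{k_i}.$$

As before, the frequencies $|\xi|\ge2^{i_*}$ contribute $O(1)$ to $\|\chi_Ir\|$. The Fourier transform of $\chi_Ir$ is bounded by 1, so the other frequencies contribute at most $2^{i_*+1}\exp(5\cdot2^{i_*})$. The claim follows because $2^{i_*}\le2^{i_1}2^m$. ■

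**Utility Lemma 2**
Let $g:(0,1)\to[1,3]$ be measurable, and let $D\ge1$ be an integer. Suppose that every point of $[0,1]$ is within $1/(48D^4)$ of one of finitely many nodes $y_c\in[0,1]$. Then there are weights $\nu_c\ge0$ such that $\sum_c\nu_cP(y_c)=\int_0^1Pg$ for every polynomial $P$ of degree at most $D$.

**Proof**
By Farkas's lemma, it suffices to show that $\int Pg\ge0$ for every such real $P$ that is nonnegative at the nodes. Normalize so that $\max_{[0,1]}|P|=1$. Markov's inequality for polynomials gives $|P'|\le2D^2$, so $P\ge-1/(24D^2)$ on $[0,1]$. It follows that $P$ attains the value 1, and that $P\ge1/2$ on an interval of length $1/(4D^2)$. Therefore $\int Pg\ge1/(8D^2)-3/(24D^2)=0$. ■

**Lemma 3**
There is a positive integer $B$ with the following property. For every integer $m\ge1$ and every continuous $g:\mathbb R\to[1,3]$, there are weights $\lambda_c\ge0$ and a function $\tilde F\in\mathcal A$ such that

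$$(\varphi_m*g)(v)=\sum_{c\in\mathcal C(Bm)}\lambda_c\,\varphi(mv+\log c)+\tilde F(v)\qquad(v\in I),$$

with $\sum_c\lambda_c\le12\cdot2^{Bm}$ and $\|\tilde F\|\le1/(4m)$.

**Proof**
For $y\in(0,1)$, write $w=e^{mv}$ and $\zeta=\zeta(y)=1-y+yw$. Then

$$\varphi\Big(mv+\log\frac y{1-y}\Big)=y(1-y)\,w\,\zeta^{-2}. \tag{A.2}$$

A change of variables gives

$$(\varphi_m*g)(v)=\int_0^1w\,\zeta^{-2}\,\tilde g(y)\,dy,\qquad\tilde g(y)=g\Big(-\frac1m\log\frac y{1-y}\Big).$$

Now let $v$ range over the complex $1/m$-neighborhood of $[-2,2]$, and put $Q=2e^{3m}$. Then $|w|\le Q$, $|\zeta|\le Q$, and $\operatorname{Re}\zeta\ge1/Q$. Hence $|1-\zeta/Q^3|^2\le1-Q^{-4}$. For a positive integer $D$, the function

$$w\,\zeta^{-2}\big(1-(1-\zeta/Q^3)^D\big)^2$$

is a polynomial in $y$ of degree less than $2D$. It differs from $w\zeta^{-2}$ by at most $3Q^3\exp(-D/(2Q^4))$. Take $D=\lceil C_22^mQ^4\rceil$, with $C_2$ so large that

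$$18Q^3\exp(-C_22^{m-1})\exp(C_12^m)\le1/(4m)\qquad\text{for all }m\ge1. \tag{A.3}$$

Since $D=e^{O(m)}$, there is a $B$ with $2^{-Bm}\le1/(48(2D)^4)$ for all $m$. Every point of $[0,1]$ is within $2^{-Bm}$ of a node $y_c=c/(1+c)$ with $c\in\mathcal C(Bm)$. Utility Lemma 2, applied to $\tilde g$ with degree $2D$, supplies weights $\nu_c\ge0$ with sum at most 3. The quadrature error

$$r(v)=\int_0^1w\,\zeta^{-2}\tilde g\,dy-\sum_c\nu_c\,w\,\zeta(y_c)^{-2}$$

is holomorphic on the neighborhood and real at real points. Because the quadrature is exact for the approximating polynomial, $|r|\le18Q^3\exp(-C_22^{m-1})$. By Utility Lemma 1(ii) and (A.3), the function $\tilde F=\chi_Ir$ has norm at most $1/(4m)$.

Finally, set $\lambda_c=\nu_c/(y_c(1-y_c))=(c+2+1/c)\,\nu_c\le4\cdot2^{Bm}\nu_c$, and use (A.2). ■

**Proof of Proposition 1**
Convolution with $\varphi_m$ multiplies $e^{\mathrm i\xi v}$ by $(\pi\xi/m)/\sinh(\pi\xi/m)$. Define the real continuous functions

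$$g_j(v)=\int_{\Xi_j}\hat F(\xi)\,\frac{\sinh(\pi\xi/2^j)}{\pi\xi/2^j}\,e^{\mathrm i\xi v}\,d\xi .$$

Then $F=\sum_j\varphi_{2^j}*g_j$. On $\Xi_j$, the fraction is at most $e^{\pi|\xi|/2^j}$. This is at most $e^{-\Omega_j}e^{\eta(\xi)|\xi|}$, because $|\xi|/2^j\ge\Omega_j$ and $\pi+1<5$. So $|g_j|\le e^{-\Omega_j}$.

Apply Lemma 3 with $m=2^j$ to the function $2+e^{\Omega_j}g_j$. Multiply by $e^{-\Omega_j}$ and sum over $j$. The remainders have total norm at most $\sum_j2^{-j}/4=1/2$, so on $I$,

$$c_0/2+F=N^{(0)}+F_1/2,\qquad\|F_1\|\le1 .$$

Here $N^{(0)}$ is a mixture of the required form, with weight at most $12\cdot2^{B2^j}e^{-\Omega_j}$ at level $j$.

Repeat the argument with $F_1$ in place of $F_0=F$, and so on. This gives $c_0/2+F_i=N^{(i)}+F_{i+1}/2$ on $I$ for all $i\ge0$, with $\|F_i\|\le1$. Multiply the $i$th identity by $2^{-i}$ and sum. The remainders telescope, leaving $c_0+F=\sum_i2^{-i}N^{(i)}$ on $I$. This mixture has weight at most $24\cdot2^{B2^j}e^{-\Omega_j}$ at level $j$. ■
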